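# On the convergence of the SIMP method: a proof by rounding down

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SIMP method replaces a 0–1 problem by a sequence of penalized continuous problems. Martínez proved that, for a continuous, strictly decreasing objective and an integer volume constraint, every limit point of their global solutions solves the 0–1 problem. We give a short proof of this theorem, in which feasibility and optimality come from a single inequality. One of the original assumptions turns out to be unnecessary.

## 1 Introduction

A basic task of Topology Optimization is to choose which $V$ of the $n$ cells of a design region should receive material. If a design is encoded by a vector of zeros and ones, and $f$ measures its cost, the task reads

$$\text{Minimize } f(x) \ \text{ s.t. } \ \sum_{i=1}^n x_i = V, \quad x\in\{0,1\}^n. \tag{1}$$

The SIMP (Solid Isotropic Material with Penalization) method [1] admits intermediate densities but makes them unprofitable. One solves

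$$\text{Minimize } f(\varphi_p(x)) \ \text{ s.t. } \ \sum_{i=1}^n x_i = V, \quad x\in[0,1]^n, \tag{2}$$

where $\varphi_p(x)=(\varphi_p(x_1),\ldots,\varphi_p(x_n))$. The classical choice is $\varphi_p(t)=t^p$.

Rietz [3] showed that a finite exponent recovers the solution of (1), provided that this solution is unique and the partial derivatives of $f$ lie between two negative constants. Martínez [2, Theorem 1] assumed only that $f$ is continuous and strictly decreasing. For a class of functions $\varphi_p$ that includes the powers, he proved that limit points of global solutions of (2) solve (1). His is the only earlier proof of this theorem that we know. It has two stages:

(a) The limit point is shown to be binary, by contradiction. The indices are divided into three classes, a second subsequence is extracted to make the penalized vectors converge, and their limit is compared with a binary design.

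(b) Optimality is obtained from a separate limiting argument, which rests on the assumption $\varphi_p(t)\le t$.

Here we study the vector obtained by rounding the limit point *down*. This vector is binary by construction, and one passage to the limit shows that it costs no more than any feasible design. Both (a) and (b) follow from that inequality, without a second subsequence and without the assumption $\varphi_p(t)\le t$. We retain three elementary observations from [2]: penalization fixes binary vectors, it sends to zero the coordinates that stay away from 1, and a binary vector with too few ones can be completed to a feasible one.

Section 2 contains the proof, followed by the other two theorems of [2]. Section 3 discusses the role of rounding, and Section 4 gives some closing comments.

## 2 The convergence theorem

Let $V\in\{1,\ldots,n\}$. Inequalities, maxima and integer parts of vectors are taken componentwise, and $x<y$ means that $x\le y$ and $x\ne y$. By a solution we always mean a global minimizer.

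**Assumption 1.** *The objective $f:[0,1]^n\to\mathbb R$ is continuous, and $f(x)>f(y)$ whenever $x<y$.*

**Assumption 2.** *Each $\varphi_p:[0,1]\to[0,1]$, $p=1,2,\ldots$, is continuous and nondecreasing, with $\varphi_p(0)=0$ and $\varphi_p(1)=1$.*

**Assumption 3.** *If $0\le t<1$, then $\varphi_p(t)\to0$ as $p\to\infty$.*

These are the assumptions of [2], except that we require neither $\varphi_p(t)\le t$ nor strict monotonicity of $\varphi_p$. By continuity and compactness, (2) has a solution for every $p$.

**Theorem 1.** *Under Assumptions 1–3, let $x(p)$ solve (2) for $p=1,2,\ldots$. Then $\{x(p)\}$ has a limit point, and each of its limit points solves (1).*

*Proof.* Limit points exist because $[0,1]^n$ is compact. Let $x(p)\to\bar x$ along an infinite set $K$ of indices, so that $\sum_i\bar x_i=V$. Define

$$z=\lfloor\bar x\rfloor\in\{0,1\}^n,\qquad y(p)=\max\{z,\varphi_p(x(p))\}.$$

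Then $y(p)\to z$ along $K$. Indeed, if $z_i=1$, then $y_i(p)=1$. If $z_i=0$, fix $c\in(\bar x_i,1)$; for large $p\in K$ we have $0\le y_i(p)=\varphi_p(x_i(p))\le\varphi_p(c)\to0$.

Any feasible point $w$ of (1) is feasible for (2) and satisfies $\varphi_p(w)=w$. By the monotonicity of $f$ and the optimality of $x(p)$,

$$f(y(p))\le f(\varphi_p(x(p)))\le f(w).$$

Passing to the limit along $K$, we obtain

$$f(z)\le f(w)\quad\text{for every feasible binary } w. \tag{3}$$

Since $z\le\bar x$, the vector $z$ has at most $V$ ones. Choose a binary $w\ge z$ with exactly $V$ ones. By (3) and strict monotonicity, $z=w$. So $z$ is feasible and, by (3), optimal. Finally, $z\le\bar x$ and $\sum_i\bar x_i\le V=\sum_i z_i$ force $\bar x=z$. □

The same argument covers an upper bound on the volume.

**Theorem 2.** *Theorem 1 remains true if the constraint $\sum_i x_i=V$ is replaced by $\sum_i x_i\le V$ in both (1) and (2).*

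*Proof.* The limit point now satisfies $\sum_i\bar x_i\le V$, which is all that was used about its volume. Binary vectors with exactly $V$ ones are still feasible. The rest of the proof is unchanged. □

Let $\tilde x(p)$ be obtained by rounding each coordinate of $x(p)$ to the nearest integer, with $1/2$ rounded to 1.

**Theorem 3.** *In the setting of Theorem 1 or Theorem 2, $\tilde x(p)$ solves the corresponding binary problem for all sufficiently large $p$.*

*Proof.* Let $U$ be the set of points whose distance from some solution of the binary problem, in the maximum norm, is less than $1/2$. The compact set $[0,1]^n\setminus U$ contains no limit point of $\{x(p)\}$, so it contains $x(p)$ for only finitely many $p$. Every point of $U$ rounds to a solution. □

## 3 The role of rounding

Nothing in this section is needed for the proofs above.

### 3.1 A counterexample

Under Assumptions 1–3, the rounding in Theorem 3 cannot be omitted. Take $n=2$, $V=1$, $\varphi_p(t)=t^p$ and

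$$f(x)=-x_1-h(x_2),\qquad h(0)=0,\qquad h(s)=\frac1{2-\ln s}\quad(0<s\le1).$$

Assumption 1 holds because $h$ is continuous and strictly increasing. The feasible binary points have values $f(1,0)=-1$ and $f(0,1)=-1/2$. For fixed $p$ and $0<\varepsilon<1$, Bernoulli's inequality gives

$$f(\varphi_p(1-\varepsilon,\varepsilon))\le-1+p\varepsilon-\frac1{2-p\ln\varepsilon}.$$

The right-hand side is less than $-1$ for small $\varepsilon$, since $p\varepsilon(2-p\ln\varepsilon)\to0$ as $\varepsilon\to0$. Hence there is no $p$ for which (2) has a binary solution. In particular, Theorem 1 cannot be proved by extending Rietz's finite-exponent result to all objectives that satisfy Assumption 1.

### 3.2 Case with general resource constraints

Let $D\subset[0,1]^n$ be nonempty and compact, and suppose that $x\in D$ and $0\le u\le x$ imply $u\in D$. An example is $D=\{x\in[0,1]^n\mid Ax\le b\}$, where $A$ and $b$ have nonnegative entries. This allows cells of unequal size and several budgets. Keep Assumptions 2 and 3, but suppose only that $f$ is continuous and nonincreasing.

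*If $x(p)$ minimizes $f(\varphi_p(x))$ on $D$ for each $p$, and $\bar x$ is a limit point of $\{x(p)\}$, then $\lfloor\bar x\rfloor$ minimizes $f$ on $D\cap\{0,1\}^n$.*

To see this, note that the derivation of (3) uses neither strict monotonicity nor the form of the constraint. So (3) holds for all $w\in D\cap\{0,1\}^n$. Moreover, $z=\lfloor\bar x\rfloor$ belongs to $D$ because $0\le z\le\bar x$ and $\bar x\in D$.

In this generality the limit point need not be binary, and the direction of rounding matters. For $n=1$, $D=[0,2/3]$, $f(x)=-x$ and $\varphi_p(t)=t^p$, we have $x(p)=2/3$ for all $p$. Rounding down gives the solution 0, whereas the nearest integer is infeasible.

## 4 Final remarks

The proof separates the roles of the hypotheses. Penalization, together with continuity and weak monotonicity of $f$, makes the full cells of a limit design at least as good as any feasible binary design. Strict monotonicity and the integrality of $V$ then force those cells to use the whole volume, which leaves none for intermediate densities.

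As in [2], all the statements concern global solutions of the penalized problems. They give no guarantee for local minimizers or stationary points.
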